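# Filtering Quantum Data with Finite Memory – How Large Must a Quantum Recurrent Neural Network Be?

Claude

*Autonomous unpublished manuscript*

**Quantum recurrent neural networks (QRNNs) have been proposed as universal filters for streams of quantum states. We ask how much memory they need in the simplest setting. The inputs are independent, identically distributed pure states supplied once each, every label depends only on the last two inputs, and performance is the long-run average fidelity. For classical data, one stored input is enough. For inputs and outputs of $n$ qubits, we prove that $O(n/\varepsilon)$ memory qubits always achieve a fraction $1-\varepsilon$ of the optimal fidelity. In the worst case $\Omega(n/\varepsilon)$ are necessary, provided that $\varepsilon$ is small and $n$ exceeds a fixed power of $1/\varepsilon$. On one fixed task, error $\varepsilon$ requires $\varepsilon^{-\Omega(1)}$ qubits. Both lower bounds allow unlimited classical memory. An elementary single-qubit filter has optimal fidelity $1/2+4/\pi^3$, which no finite QRNN attains, and it is undecidable whether some finite QRNN reaches a prescribed fidelity on a given task. The proofs embed spin chains in filters.**

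## Introduction

A recurrent network processes sequences of any length with a memory of fixed size. Bondarenko, Salzmann and Schmiesing [1] carried this design over to quantum data. Their QRNN iterates a dissipative quantum neural network [2] over a memory register, and they train it as a delay line and as a filter for phase-encoded signals.

They also argue that the architecture is universal. Every causal quantum automaton is a channel with memory [3], and a large enough cell implements any channel. This settles the matter for a fixed number of steps, but the memory it provides grows with that number. It leaves open what a network of fixed size can do on an unending stream.

The question is sharpest when the desired output depends only on the last two inputs. A classical filter then stores the previous input and nothing else. A quantum input cannot be copied, so the two outputs that need it must share it, and every output competes with both neighbours. The authors of [1] observe that no-cloning keeps their filters below fidelity one. They ask for analytic estimates of what memory gains, when that memory has to be quantum, and how QRNNs relate to matrix-product states. One might expect a few stored inputs to settle the competition optimally. We show that they do not.

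Earlier memory bounds concern the reproduction of a prescribed process. They include the memory cost of quantum protocols [4, 5], entropic and causal bounds for quantum sequences [6, 7], and processes with no finite-dimensional quantum model [8]. A filter is judged on each output separately and may choose its temporal correlations freely, so these bounds do not apply. Two other lines of work are closer in spirit. Local properties of spin chains can be approximated with small bond dimension under an area law [9]. Non-local games can require unbounded entanglement [10, 11], but they rely on separated players. To our knowledge, no unbounded memory lower bound was known for the fidelity of a filter with independent finite-dimensional inputs and a bounded window.

## Results

**The network architecture.** A QRNN with $m$ memory qubits consists of an initial memory state and a channel $\mathcal N$ from $\mathcal H^{\rm m}\otimes\mathcal H^{\rm in}$ to $\mathcal H^{\rm out}\otimes\mathcal H^{\rm m}$, with $\dim\mathcal H^{\rm m}=2^m$. The same channel acts at every step [1]. Dissipative networks realise all channels [2], so we allow any $\mathcal N$.

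For the quantitative lower bounds we grant more. An *assisted network with $m$ qubits* may use a different channel at every step, and may carry an arbitrarily large classical register alongside its $m$ qubits.

**The filtering task.** Let $x_1,x_2,\dots$ be independent and identically distributed. At time $t$ the network receives one copy of a pure state $|\psi_{x_t}\rangle$. For $t\ge2$, its output is compared with a pure label $|\lambda_t\rangle=|\lambda(x_{t-1},x_t)\rangle$. We call this a *task of size $n$* if the input and output dimensions are at most $2^n$. In all our examples different $x$ give different states, so the label is a function of the last two input states.

We use the local cost of [1], averaged over the data and taken on long sequences:

$$
C=\limsup_{T\to\infty}\frac1T\sum_{t=2}^T\mathbb E\,\langle\lambda_t|\rho^{\rm out}_t|\lambda_t\rangle .
$$

As in [1], larger values are better. Let $C_{\rm opt}$ be the supremum of $C$ over all causal processes, that is, over sequences of channels with unrestricted memory. If the inputs are mutually orthogonal, $n$ classical bits of memory give $C=1$.

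**The memory needed in the worst case.** Our main result determines the rate at which QRNNs approach the optimum on large inputs.

**Theorem 1.**

*(a) For every task of size $n$ and every $0<\varepsilon<1$, some QRNN with at most $3n/\varepsilon$ memory qubits has $C\ge(1-\varepsilon)C_{\rm opt}$.*

*(b) For every $0<\varepsilon\le10^{-7}$ and every integer $n\ge\varepsilon^{-40}$, there is a task of size $n$ on which every assisted network with $C\ge(1-\varepsilon)C_{\rm opt}$ has at least $10^{-6}\,n/\varepsilon$ qubits.*

Part (a) is elementary: optimise over about $1/\varepsilon$ steps, then restart. Part (b) shows that no method does better in general. The network needs as much room as a constant fraction of the last $1/\varepsilon$ inputs would occupy, although each label involves only two.

We have not optimised the constants. The error in (b) is relative, and $C_{\rm opt}$ is exponentially small in $n$ for these tasks. If outputs are instead judged by a pass/fail test, the same construction has optimal pass rate at least $1-2\varepsilon$, and the bound holds for additive error $\varepsilon$ (Appendix D).

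**A qubit filter.** Unbounded memory already appears for the interferometric data of [1]. Write $|\phi\rangle=(|{\downarrow}\rangle+e^{i\phi}|{\uparrow}\rangle)/\sqrt2$.

**Theorem 2.** *Let the inputs be $|\phi_t\rangle$ with independent uniform phases. Let the label have phase $0$ if $\sin\phi_{t-1}\cos\phi_t>0$, and phase $\pi$ otherwise. Feed-forward networks have $C=1/2$, and the best network with only classical memory has $C=1/2+1/\pi^2\approx0.601$. The optimum is*

$$
C_{\rm opt}=\frac12+\frac4{\pi^3}\approx0.629,
$$

*and no QRNN with finite memory attains it.*

**A fixed filter with slow convergence.** The task in Theorem 1(b) depends on $\varepsilon$. A power law holds even for a single task.

**Theorem 3.** *There are a task of size $15$ and constants $c,\gamma>0$ such that every assisted network with $m$ qubits has*

$$
C\le C_{\rm opt}-c\,(m+1)^{-\gamma}.
$$

With Theorem 1(a), this shows that error $\varepsilon$ on this task takes $\varepsilon^{-\Theta(1)}$ qubits. The memory dimension is therefore exponential in a power of $1/\varepsilon$.

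**Choosing the size of the network.** There is also no general procedure for telling how large is large enough.

**Theorem 4.** *Suppose we are given a task with finitely many input states, specified by algebraic numbers, and a rational number $C_0$. It is undecidable whether some QRNN with finite memory has $C\ge C_0$. When one does, the smallest sufficient memory is not bounded by any computable function of these data.*

**From spin chains to filters.** A random input can be viewed as half of an entangled pair whose other half, the *reference*, is measured later. By measuring its inputs, a network can teleport a spin chain into the references, site by site. The label at time $t$ can then test the energy of two neighbouring sites, provided the output lists their teleportation keys. Testing a Hamiltonian on a teleported state is a known device in delegated computation [12].

Three further ingredients turn this into memory bounds.

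1. Each key is announced twice, and no label can compare two outputs. We enforce agreement with a token qubit, an instance of conjugate coding [13, 14].
2. The network cannot change the reduced state of the references. We use this to prescribe a random letter on each site, which rules out ground states of low entanglement.
3. Small violations can add up coherently along the chain, which spoils the rate. We prevent this by running many chains in parallel and testing their average energy.

## Discussion

We have shown that QRNNs are approximately universal for filters on two consecutive independent inputs, and that exact universality fails already for qubits. For large inputs, the worst-case memory is $\Theta(1/\varepsilon)$ times that of a classical delay line. Classical memory cannot replace it. The cause is no-cloning: with a spare copy of each input, $n$ memory qubits would match $C_{\rm opt}$ (Appendix A).

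The results also give one answer to the question in [1] about tensor networks. On the tasks constructed here, training a QRNN is a variational ground-state search over finitely correlated states [15], with the memory in the role of the bond. These are worst-case statements, and they are consistent with the good performance of small networks reported in [1].

Several questions remain. What is the best exponent in Theorem 3? Can the condition on $n$ in Theorem 1(b) be removed, or do tasks of fixed size converge faster than $1/m$? Does Theorem 1(b) hold for additive error in the fidelity? Does the exponential smoothing filter of [1] have a finite optimal network?

## Appendix A: Restarting the network

*Proof of Theorem 1(a).* Put $\ell=\lceil1/\varepsilon\rceil$. Causal processes on $\ell$ steps are quantum combs and form a compact set. Each can be realised with a memory whose dimension after step $j$ is at most the rank of the Choi operator of its first $j$ steps [4]. This rank is at most $4^{nj}$.

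Let $f_\ell$ be the largest total expected fidelity of outputs $2,\dots,\ell$ over all such combs. The memory of any network at time $t$ is independent of later inputs. Its next $\ell$ steps therefore form a comb, and outputs $t+2,\dots,t+\ell$ earn at most $f_\ell$. Hence $C_{\rm opt}\le f_\ell/(\ell-1)$.

Now repeat the best comb, with a counter modulo $\ell$ selecting the step. This is a QRNN with at most

$$
2n(\ell-1)+\lceil\log_2\ell\rceil\le 3n/\varepsilon
$$

qubits. Fidelities are non-negative, so $C\ge f_\ell/\ell\ge(1-\varepsilon)C_{\rm opt}$. ∎

**Remark.** The case $\ell=2$ gives $C_{\rm opt}\le f_2$. With two copies of each input, a network attains $f_2$ at every step by storing one copy for one step.

**Remark.** The argument also covers the smoothing filter of [1], whose label phases obey $\psi_t=\alpha\phi_t+(1-\alpha)\psi_{t-1}$ with $|\phi_t|\le\pi$. Omitting the contribution from before a block moves its $j$th label by at most $\frac\pi2(1-\alpha)^j$ in trace distance. Applying this to both bounds above shows that $3\ell$ qubits achieve $C\ge C_{\rm opt}-\pi(1-\alpha)/(\alpha\ell)$.

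We will twice need to remove the limit from the cost.

**Lemma 1** (Stationarity). *The initial state of a QRNN can be replaced, without changing $C$, by a state $\rho$ that is fixed by the memory update averaged over inputs. Then $C$ is the expected fidelity at step $2$, a polynomial in $\mathcal N$ and $\rho$.*

*Proof.* The averaged memory state evolves under one finite-dimensional channel. Its Cesàro means therefore converge to a fixed point $\rho$. The expected fidelity at time $t$ is a fixed linear function of the averaged memory state at time $t-2$. ∎

## Appendix B: The qubit filter

*Proof of Theorem 2.* Let $X,Y$ be Pauli matrices. The labels are eigenstates of $X$, so we may measure $X$ on output $t$ and call the result $b_t=\pm1$. The expected fidelity is

$$
\tfrac12+\tfrac12\,\mathbb E\big[b_t\,\mathrm{sgn}(\sin\phi_{t-1})\,\mathrm{sgn}(\cos\phi_t)\big].
$$

For a feed-forward network, $\phi_{t-1}$ is independent of $(b_t,\phi_t)$, so this equals $1/2$.

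In general, let each input be half of a standard Bell pair. Measuring the reference with the POVM

$$
E_\phi=(1+X\cos\phi-Y\sin\phi)\,d\phi/2\pi
$$

prepares $|\phi\rangle$ with uniform $\phi$. This measurement can be postponed to the end. Integrating $E_\phi$ against $\mathrm{sgn}(\cos\phi)$ and $\mathrm{sgn}(\sin\phi)$ gives $2X/\pi$ and $-2Y/\pi$. Thus

$$
C=\frac12+\frac2{\pi^2}\,e,\qquad e=\limsup_{T\to\infty}\frac1T\sum_{t=2}^T\langle-b_tY_{t-1}X_t\rangle ,
$$

where the Pauli matrices act on the references.

*Upper bound.* Fix the signs $b_t$. The operators $-b_tY_{t-1}X_t$ are Hermitian and square to one. Consecutive ones anticommute, the others commute, and no non-empty product of distinct ones is a scalar. They therefore generate the same algebra as the bilinears $i\chi_{t-1}\chi_t$ of $T$ Majorana operators. The free-fermion solution [16] gives their sum the norm

$$
\sum_{k=1}^T\Big|\cos\frac{\pi k}{T+1}\Big|=\Big(\frac2\pi+o(1)\Big)T .
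$$

Hence $e\le2/\pi$. Norms of this kind also govern joint measurements of Majorana observables [17].

*Lower bound.* Prepare in memory a top eigenvector of $-\sum_tY_{t-1}X_t$ on $\ell$ qubits. At step $t$, measure its $t$th qubit and the input in the Bell basis. This teleports the qubit to the reference, up to a known Pauli operator that multiplies $X$ and $Y$ by signs $\xi_t$ and $\upsilon_t$. Output $b_t=\upsilon_{t-1}\xi_t$, and restart every $\ell$ steps. Then $e\to2/\pi$ as $\ell\to\infty$.

*Classical memory.* Conditioned on the whole classical history, the references are in a product state. We have

$$
|\langle Y_{t-1}\rangle\langle X_t\rangle|\le\tfrac12\big(\langle Y_{t-1}\rangle^2+\langle X_t\rangle^2\big),\qquad \langle X_t\rangle^2+\langle Y_t\rangle^2\le1,
$$

so $e\le1/2$. Equality is reached by measuring $(X+Y)/\sqrt2$ on every input and outputting the product of the last two results.

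*Finite memory.* We adapt an argument of Blakaj and Wolf [18]. For fixed $m$, the pairs $(\mathcal N,\rho)$ of Lemma 1 form a compact semialgebraic set defined over $\mathbb Q$. On this set, $e$ is a polynomial with rational coefficients. By the Tarski–Seidenberg theorem its maximum is algebraic. Since $2/\pi$ is transcendental, the maximum is strictly smaller than $2/\pi$. ∎

## Appendix C: Embedding a spin chain in a filter

### 1. Scores and references

It is convenient to work with classical outputs. A *scored task* consists of:

- a diagonal density matrix $\sigma$ of full rank;
- a finite POVM of pairwise non-proportional rank-one operators $E_x$;
- a finite set $O$ of answers;
- a score $s(x,x',o)\in[0,1]$.

Each input is half of $\sum_i\sqrt{\sigma_{ii}}\,|i\rangle|i\rangle$, and $x_t$ is the result of measuring its reference with $\{E_x\}$. The inputs are thus independent pure states, proportional to $\sqrt\sigma E_x^{\mathsf T}\sqrt\sigma$. The answer $o_t$ earns $s(x_{t-1},x_t,o_t)$. We define the long-run score $S$ and its optimum $S_{\rm opt}$ in the same way as $C$ and $C_{\rm opt}$. The measurement of the references can always be postponed.

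**Lemma 2** (From scores to labels). *Every scored task gives a task with pure labels, with twice the input dimension and with output dimension $2|O|$. A network with score $S$ gives one with cost $(1+S)/(2|O|)$. A network with cost $C$ gives one with score at least $2|O|C-1$. Both conversions preserve the memory and the type of network.*

*Proof.* Use an orthonormal output basis $|o,\pm\rangle$. First let the label be random, equal to $|o,\pm\rangle$ with probability $(1\pm s(x,x',o))/(2|O|)$. Measuring the output in this basis does not change the cost. Replacing $|o,-\rangle$ by $|o,+\rangle$ does not decrease it. This gives both conversions.

There are finitely many label distributions. The label is therefore a function of $(x_{t-1},x_t,u_t)$, for independent copies $u_t$ of a finite random variable. Assign a qubit basis to each value $u$, with no two bases sharing a state. Append to input $t$ a uniformly random member of the basis assigned to $u_t$. The label is now a function of the last two input states. For every $u_t$ the new qubit is maximally mixed on average, so the network could have prepared it unaided. ∎

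Write $\Phi$ for the standard maximally entangled state of two registers of equal dimension.

**Lemma 3** (Entanglement across a cut). *Consider an assisted network with $m$ qubits and a cut between two time steps. Condition on all answers and on any measurements of individual references, and apply any unitaries to individual references. Take $N$ disjoint pairs of $d$-dimensional reference registers, each pair straddling the cut. The probability that all pairs are found in $\Phi$ is at most $2^md^{-N}$.*

*Proof.* The references and answers after the cut are produced by a channel acting on the memory. The joint state across the cut is thus a mixture of vectors of Schmidt rank at most $2^m$. Local operations and conditioning preserve this property. Such a state has fidelity at most $2^m/d^N$ with a maximally entangled state of rank $d^N$ [19]. ∎

### 2. The task of a chain

A *site* consists of a letter in $\mathbb C^q$ and a payload in $\mathbb C^k$. A *chain* is specified by a positive probability distribution $p$ on the letters and a projector $h$ on two sites. We write $h_t$ for $h$ acting on sites $t-1$ and $t$.

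A *machine* is a family of isometries $V_c:\mathcal M\to\mathbb C^k\otimes\mathcal M$, one for each letter $c$. The space $\mathcal M$ may be infinite-dimensional. The machine emits a site through

$$
V=\sum_c\sqrt{p(c)}\,|c\rangle\otimes V_c .
$$

It is *perfect* if $h$ annihilates two successively emitted sites, that is, if $(h\otimes1)(1\otimes V)V=0$.

We now build a scored task from a chain. The input and the reference each consist of a site and a token qubit. Their dimension is $D=2qk$, and

$$
\sigma=\mathrm{diag}(p)\otimes\frac{\mathbb 1}{k}\otimes\frac{\mathbb 1}{2}.
$$

The *keys* are the $K=qk^2$ unitaries $W_0,\dots,W_{K-1}$ formed from a diagonal Weyl operator on the letter and an arbitrary Weyl operator on the payload. A *ticket* is a number $j\in\{0,\dots,2K-1\}$. It determines

$$
W_j=W_{j\bmod K},\qquad|\tau_j\rangle=\cos\frac{\pi j}{2K}|0\rangle+\sin\frac{\pi j}{2K}|1\rangle,\qquad\Pi_j=1-|\tau_j\rangle\langle\tau_j| .
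$$

One token cannot support two tickets. For $j\ne j'$,

$$
\Pi_j+\Pi_{j'}\ge1-|\langle\tau_j|\tau_{j'}\rangle|\ge1-\cos\frac\pi{2K}\ge K^{-2}.\tag{C1}
$$

An answer is a pair $o=(j',j)$ of tickets, meant for the previous and the current site. Its penalty is the following operator on two references:

$$
G(o)=(W_{j'}\otimes W_j)\,h\,(W_{j'}\otimes W_j)^\dagger+K^2(\Pi_{j'}\otimes1+1\otimes\Pi_j).
$$

The first term acts on the sites and the second on the tokens. We have $0\le G(o)\le3K^2$.

To turn $G$ into a score we use a weighted 2-design [20]. By Carathéodory's theorem, there are finitely many distinct rank-one projectors $v_x$ and weights $w_x>0$ with

$$
\sum_xw_x\,v_x\otimes v_x=\frac{1+\mathrm{SWAP}}{D(D+1)} .
$$

Put $E_x=Dw_xv_x$ and $\Theta_x=(D+1)v_x-1$. Then $\{E_x\}$ is a POVM, $\|\Theta_x\|_1\le2D$, and $A=\sum_x\mathrm{tr}(A\Theta_x)E_x$ for every operator $A$. The function $g(x,x',o)=\mathrm{tr}[G(o)\,\Theta_x\otimes\Theta_{x'}]$ therefore satisfies

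$$
\sum_{x,x'}g(x,x',o)\,E_x\otimes E_{x'}=G(o),\qquad|g|\le\Gamma:=12K^2D^2 .\tag{C2}
$$

The *task of the chain* has score $s=\frac12-\frac g{2\Gamma}$. With $G_t=G(o_t)$ acting on references $t-1$ and $t$, the expected score at time $t$ is

$$
\frac12-\frac{\langle G_t\rangle}{2\Gamma}.\tag{C3}
$$

### 3. From machines to networks and back

> **Box 1: The network of a machine**
>
> The memory holds $\mathcal M$ and the previous ticket $j'$. On each input:
>
> **1. Emit.** Apply $V_c$ to $\mathcal M$, controlled on the letter $c$ of the input.
>
> **2. Teleport.** Measure the input letter in the Fourier basis. Measure the emitted payload and the input payload in the generalised Bell basis. Let $W_\kappa$ be the resulting error on the reference.
>
> **3. Commit.** Measure the input token in the basis $\{\tau_\kappa,\tau_{\kappa+K}\}$, with result $\tau_j$.
>
> **4. Answer.** Output $(j',j)$ and store $j$.

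**Lemma 4** (Completeness). *For a perfect machine, the network of Box 1 has $\langle G_t\rangle=0$ for all $t\ge2$. If $\mathcal M$ is finite-dimensional, this network is a QRNN.*

*Proof.* Up to a phase, steps 1 and 2 map $\mathcal M$ to the reference site and $\mathcal M$ by the Kraus operator $K^{-1/2}W_\kappa V$. The vectors $\tau_j$ are real, so step 3 leaves the reference token in $\tau_j$. Both terms of $G_t$ then vanish on the state. ∎

For an arbitrary network, write $o_t=(j'_t,j_t)$. To *decrypt* means to apply $W_{j_t}^\dagger$ to reference site $t$, for every $t$. Let $\omega$ be the decrypted state of the sites, averaged over the answers. For an operator $A$ on the sites, let $\tilde A$ be the operator that represents it before decryption. Then $\langle\tilde A\rangle=\mathrm{tr}(\omega A)$.

**Lemma 5** (Soundness). *For every network, measuring the letters of $\omega$ gives independent samples from $p$. For every sequence of answers and all $2\le t_0<t_1$,*

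$$
\sum_{t=t_0+1}^{t_1}\tilde h_t\le\sum_{t=t_0}^{t_1}G_t .\tag{C4}
$$

*Proof.* The references have reduced state $\sigma\otimes\sigma\otimes\cdots$, and the keys are diagonal on letters. This proves the first claim.

If $j'_t=j_{t-1}$, then $\tilde h_t$ is the first term of $G_t$. Otherwise (C1) gives

$$
\tilde h_t\le1\le K^2(\Pi_{j_{t-1}}+\Pi_{j'_t}),
$$

with both projectors acting on token $t-1$. These two terms occur in $G_{t-1}$ and $G_t$ respectively. No term is used twice, and all terms are positive. ∎

## Appendix D: The worst case

We prove Theorem 1(b). Let $q$ be the largest power of two with $q\le1/(1000\varepsilon)$. Then $q>1/(2000\varepsilon)$ and $q\ge2^{12}$. Logarithms are to base two.

### 1. A memory with addresses in superposition

Take $q$ equally likely letters. Let the payload consist of two $q$-dimensional registers $P^-$ and $P^+$. Then $D=2q^3$, $K=q^5$ and $\Gamma=48q^{16}$.

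On two sites, let $F$ be the unitary that exchanges the sites if their letters differ, and does nothing otherwise. Let $B$ project onto the subspace where the letters agree and the pair formed by $P^+$ of the first site and $P^-$ of the second is orthogonal to $\Phi$. Set

$$
h=\tfrac12(1-F)+B .
$$

The two terms are projectors with orthogonal ranges, so $h$ is a projector.

This chain has a perfect machine. Let $\mathcal M$ consist of $q$ cells of dimension $q$. The isometry $V_c$ moves the content of cell $c$ to $P^-$, and prepares $\Phi$ on $P^+$ and the emptied cell. Accesses to different cells commute, so two emitted sites are invariant under $F$. Two successive accesses to the same cell emit the two halves of one $\Phi$, so $B$ vanishes.

Consider a window of $2q$ sites, numbered from $1$. For a given string of letters, call a pair $a\le q<b$ a *link* if sites $a$ and $b$ carry the same letter and that letter does not occur between them. There is one link for each letter present in both halves, and different links are disjoint.

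Let $\nu_{ab}$ project onto the subspace where $(a,b)$ is a link and $P_a^+P_b^-$ is orthogonal to $\Phi$. These projectors commute. Their sum $\nu$ counts the *broken* links.

**Lemma 6.** $\ \nu\le8q^3\sum_{t=2}^{2q}h_t$.

*Proof.* If $(a,b)$ is a link, the unitary $U=F_{a+2}\cdots F_b$ moves site $b$ to position $a+1$. Hence $\nu_{ab}\le U^\dagger B_{a+1}U$. For any vector $v$, telescoping gives

$$
\|\nu_{ab}v\|\le\|B_{a+1}v\|+\sum_{t=a+2}^b\|(1-F_t)v\|\le2\sum_{t=a+1}^b\|h_tv\| .
$$

By the Cauchy–Schwarz inequality, $\nu_{ab}\le8q\sum_th_t$. Now sum over the $q^2$ pairs. ∎

### 2. Many chains in parallel

Put

$$
\eta=\frac1{20000\,q^3},\qquad r=\Big\lfloor\frac n{11\log q}\Big\rfloor .
$$

Since $n\ge(1000q)^{40}$, we have $r\ge n/(12\log q)\ge10^{15}q^{39}$. It follows that

$$
\frac{\Gamma^2}{\eta^2r}\le\frac1{1000q}.\tag{D1}
$$

Our scored task has $r$ independent copies of the input of Appendix C, and its answer consists of $r$ answers. The score at time $t$ is $1$ if

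$$
\bar g_t:=\frac1r\sum_{i=1}^rg(x^i_{t-1},x^i_t,o^i_t)\le\eta .
$$

Otherwise the score is $0$, and we say that the step *fails*. After Lemma 2, the input dimension is $2(2q^3)^r$ and the output dimension is $2(4q^{10})^r$. Both are at most $2^n$.

Run Box 1 independently on every copy. By (C2) and Lemma 4, $\bar g_t$ has mean zero and variance at most $\Gamma^2/r$. Chebyshev's inequality and (D1) give $S_{\rm opt}\ge1-1/(1000q)$.

Now take an assisted network with $m$ qubits and $C\ge(1-\varepsilon)C_{\rm opt}$. Lemma 2 converts it into one with

$$
S\ge S_{\rm opt}-2\varepsilon\ge1-\frac3{1000q}.
$$

This is the only assumption on its performance used below. It implies that some window of $2q$ steps, starting after time $1$, has failure probabilities summing to at most $1/100$. Fix such a window.

Let $G^i$ be the sum of the $2q$ penalties of copy $i$ in the window, and let $\nu^i$ count the broken links of that copy. Define

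$$
\bar G=\frac1r\sum_iG^i,\qquad\bar\nu=\frac1r\sum_i\tilde\nu^i .
$$

These operators are block diagonal in the answers. Lemma 6 and (C4) give

$$
\bar\nu\le8q^3\,\bar G .\tag{D2}
$$

**Lemma 7.** *A measurement of $\bar\nu$ gives a value of at least $q/6$ with probability at most $0.09$.*

*Proof.* The penalties at different times do not commute, but their estimates $\bar g_t$ do. We compare the two.

Let $\psi$ purify the state of the references and answers up to the end of the window. Let $\mathcal V$ be the isometry that applies $\sum_x|x\rangle\otimes\sqrt{E_x}$ to every reference of every copy. Regard $\hat g=\sum_t\bar g_t$, summed over the window, as a diagonal operator on outcomes and answers. Write it as $\frac1r\sum_i\hat g^i$, with $\|\hat g^i\|\le2q\Gamma$.

By (C2), $\mathcal V^\dagger\hat g^i\mathcal V=G^i$. Since $\mathcal V$ is a tensor product over copies, we also have $\mathcal V^\dagger\hat g^i\hat g^{i'}\mathcal V=G^iG^{i'}$ for $i\ne i'$. For $\Delta=\mathcal V\bar G-\hat g\mathcal V$, this yields

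$$
\Delta^\dagger\Delta=\mathcal V^\dagger\hat g^2\mathcal V-\bar G^2=\frac1{r^2}\sum_i\Big(\mathcal V^\dagger(\hat g^i)^2\mathcal V-(G^i)^2\Big)\le\frac{(2q\Gamma)^2}r .
$$

Let $P$ be the spectral projector for $\hat g\le2q\eta$, and $Q$ the one for $\bar G\ge4q\eta$. If $P\mathcal VQ\ne0$, its top left and right singular vectors $u,v$ satisfy

$$
\langle u|\Delta|v\rangle=\|P\mathcal VQ\|\,\big(\langle v|\bar G|v\rangle-\langle u|\hat g|u\rangle\big)\ge2q\eta\,\|P\mathcal VQ\| .
$$

Hence $\|P\mathcal VQ\|\le\Gamma/(\eta\sqrt r)\le1/10$.

If $\hat g>2q\eta$, some step of the window fails. Thus $\|(1-P)\mathcal V\psi\|\le1/10$, and

$$
\|Q\psi\|=\|Q\mathcal V^\dagger\mathcal V\psi\|\le\|Q\mathcal V^\dagger P\|+\|(1-P)\mathcal V\psi\|\le\tfrac15 .
$$

Finally, let $Z$ be the spectral projector for $\bar\nu\ge q/6$. By (D2), $Z\le6\bar\nu/q\le48q^2\bar G$. Therefore

$$
\|Z(1-Q)\psi\|^2\le192q^3\eta\le\tfrac1{100},
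$$

and so $\|Z\psi\|\le3/10$. ∎

### 3. Counting intact links

Decrypt the window, measure all its letters, and test every link for $\Phi$.

By Lemma 5, the numbers of links in the $r$ copies are independent. Each lies in $[0,q]$ and has mean at least $(1-1/e)^2q>0.399q$. By Chebyshev's inequality, there are at least $rq/3$ links in total with probability at least $0.99$. With Lemma 7, at least $rq/6$ links are intact with probability at least $0.9$.

Given the letters and answers, there are at most $rq$ links, and hence at most $2^{rq}$ sets of links. Every link straddles the middle of the window. Lemma 3 and a union bound give

$$
0.9\le2^{rq}\,2^m\,q^{-rq/6}.
$$

Since $\log q\ge12$, we conclude that

$$
m\ge\frac{rq\log q}{12}-1\ge\frac{nq}{144}-1\ge10^{-6}\,\frac n\varepsilon .\qquad∎
$$

## Appendix E: A fixed filter

We prove Theorem 3. Take the letters $0,u,d$ with probabilities $1/5,2/5,2/5$, and a payload with basis $|1\rangle,\dots,|4\rangle$. Write $u^i$ and $d^i$ for the letters $u$ and $d$ with payload $i$, and $0$ for the letter $0$ with payload $1$. These nine basis states are *legal*, and the other three are illegal.

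Let $h$ project onto the span of all two-site basis states with an illegal factor, together with the 24 vectors

$$
|0u^i\rangle-|u^i0\rangle,\qquad|0d^i\rangle-|d^i0\rangle,\qquad|00\rangle-|u^id^i\rangle,\qquad|u^id^{i'}\rangle\quad(i\ne i').\tag{E1}
$$

Here $D=24$ and $K=48$. After Lemma 2, the input and output dimensions are $48$ and $2\cdot96^2\le2^{15}$.

A stack is a perfect machine for this chain. Let $\mathcal M$ have a basis of left-infinite strings $y$ over $\{1,2,3,4\}$, with all but finitely many entries equal to $1$. Put

$$
V_0|y\rangle=|1\rangle|y\rangle,\qquad V_u|y\rangle=\tfrac12\sum_i|i\rangle|yi\rangle,\qquad V_d|yi\rangle=|i\rangle|y\rangle .
$$

The letter $0$ leaves the stack alone. The pairs $00$ and $u^id^i$ both have amplitude $1/5$ and restore the stack. Illegal states and mismatched pairs never occur. Thus $S_{\rm opt}=1/2$, by Lemma 4 and (C3).

Read $u,d,0$ as steps $+1,-1,0$. A *Motzkin walk* starts and ends at height zero and never goes below it. It is *properly coloured* if every up step has the same payload as the down step that matches it.

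**Theorem** (Movassagh and Shor [21]). *On $2N$ legal sites, let $H_{\rm MS}$ be the sum over all bonds of the rank-one projectors onto the vectors (E1), plus the projectors onto a first letter $d$ and a last letter $u$. Its unique zero-energy state $|M\rangle$ is the uniform superposition of properly coloured Motzkin walks. For some constant $\beta$ and all large $N$, its spectral gap is at least $N^{-\beta}$.*

Without its boundary terms, this Hamiltonian has product ground states. The prescribed distribution of the letters is what excludes them.

*Proof of Theorem 3.* Adding qubits cannot hurt, so we may assume that $m$ is large. Put $N=m^2$. Consider any window of $2N$ sites starting after time $1$, and let $H$ be the sum of $h_t$ over its bonds.

Let $Q$ project onto the legal strings whose letters form a Motzkin walk. Each vector in our spanning set for $h$, tensored with a basis string on the remaining sites, lies in the range or the kernel of $Q$. Hence $Q$ commutes with every $h_t$. The boundary terms vanish on the range of $Q$, so

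$$
Q-|M\rangle\langle M|\le N^\beta\,QH_{\rm MS}Q\le24N^\beta H .
$$

Define three nested projectors $\Lambda\ge\Lambda'\ge\Lambda''$.

- $\Lambda$ requires the letters to form a Motzkin walk of height $m$ at the midpoint.
- $\Lambda'$ also requires all sites to be legal.
- $\Lambda''$ also requires the payloads of the $m$ matched pairs straddling the midpoint to be in $\Phi$.

Illegal sites are penalised, so $\Lambda-\Lambda'\le H$. The projector $\Lambda'-\Lambda''$ lies below $Q$ and annihilates $|M\rangle$, so it is at most $24N^\beta H$. Lemma 3 gives

$$
\mathrm{tr}(\omega\Lambda'')\le2^m4^{-m}\,\mathrm{tr}(\omega\Lambda)\le\tfrac12\mathrm{tr}(\omega\Lambda).
$$

Together these bounds yield

$$
\mathrm{tr}(\omega H)\ge\frac{\mathrm{tr}(\omega\Lambda)}{50N^\beta}.
$$

By Lemma 5, the letters are the steps of a symmetric lazy random walk $(Y_t)$. Hence $\mathrm{tr}(\omega\Lambda)=a^2$, where $a$ is the probability of going from height $m$ to height $0$ in $N$ steps without becoming negative. The hitting time theorem and the local central limit theorem give

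$$
a=\frac52\cdot\frac{m+1}{N+1}\,\Pr(Y_{N+1}=m+1)=\Omega(1/N).
$$

By (C4), the expected penalties in every such window sum to $\Omega(N^{-\beta-2})$. Equation (C3) and Lemma 2 then give

$$
C\le C_{\rm opt}-\Omega(N^{-\beta-3}).
$$

This proves the theorem with $\gamma=2\beta+6$. ∎

## Appendix F: Undecidability

The solution group of a binary linear system is a finitely presented group generated by involutions, one of which, $J$, is central.

**Theorem** (Slofstra [10, Corollary 1.4 and Theorem 3.2]). *It is undecidable whether a given solution group has a finite-dimensional unitary representation in which $J$ is non-trivial.*

Restricting to an eigenspace of $J$, we may equivalently ask for a representation with $J=-1$.

*Proof of Theorem 4.* With $J=-1$, the relations say that certain words in the other generators equal $\pm1$. Introduce a letter $e$ for the identity, and a letter for every generator and every prefix of these words. The relations become equivalent to $U_e=1$ together with finitely many equations

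$$
U_bU_a=\pm U_{b'}U_{a'} .\tag{F1}
$$

We include $U_eU_a=U_aU_e$ for every letter $a$.

Take these $q$ letters with the uniform distribution and a trivial payload. Let $h$ project onto the span of the vectors $|ab\rangle\mp|a'b'\rangle$. The resulting task can be computed with algebraic data, because a 2-design is a solution of a real polynomial system. Set $C_0=3/(4|O|)$, which corresponds to score $1/2$.

A finite-dimensional unitary representation with $J=-1$ gives a perfect machine $V_c=U_c$. By Lemmas 4 and 2, some QRNN then has cost $C_0$.

Conversely, suppose that a QRNN has $C\ge C_0$. By Lemmas 1 and 2 and equation (C3), some stationary QRNN has $\langle G_t\rangle=0$ for all $t\ge2$. By (C4) and stationarity, every $h_t$ annihilates $\omega$.

Preparing a pair, running one step and decrypting defines a channel $\mathcal E$ from the memory to a site and the memory. For a word $w=w_1\cdots w_T$, put

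$$
f(w)=q^T\langle w|\omega|e\cdots e\rangle=\mathrm{tr}\big[\mathcal E_{w_T}\circ\cdots\circ\mathcal E_{w_1}(\rho)\big],\qquad\mathcal E_c(\cdot)=q\,\langle c|\mathcal E(\cdot)|e\rangle ,
$$

where $\omega$ is restricted to the first $T$ sites. Lemma 5 gives $f(e\cdots e)=1$. For every equation (F1) and all words $y,z$, we have

$$
f(yabz)=\pm f(ya'b'z).
$$

The functions $z\mapsto f(yz)$ span a space $\mathcal F$, which is finite-dimensional because the memory is. Define operators on $\mathcal F$ by $(A_c\varphi)(z)=\varphi(cz)$. They satisfy (F1). In particular, $A_e$ commutes with all of them. It is not nilpotent, because $f(e\cdots e)=1$.

The range of $A_e^{\dim\mathcal F}$ is therefore a non-zero invariant subspace on which $A_e$ is invertible. On it, $U_c=A_cA_e^{-1}$ solves (F1) with $U_e=1$. This is a finite-dimensional linear representation of the group with $J=-1$.

Finitely generated linear groups are residually finite [22], so $J$ remains non-trivial in some finite quotient. Its $-1$ eigenspace in the regular representation of that quotient is a unitary representation with $J=-1$. Undecidability now follows from Slofstra's theorem.

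For each fixed $m$, Lemma 1 and Tarski's algorithm decide whether $m$ qubits suffice. A computable bound on $m$ would therefore make the problem decidable. ∎
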